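# Optimal Scalar Counterparts of Vector Delay Nonlinear Systems: The Condition Number and the Arithmetic of Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinsky bounds the solution norms of a vector delay system by a scalar equation. That equation is built from the growth rate $p$ and running condition number $c$ of the fundamental matrix, the delays, and a majorant $L$ of the nonlinearity. We ask for the best bound that these data allow. For nondecreasing, locally Lipschitz $L$, we prove that it is the maximal response of a scalar delay equation with one control.

If $c>1$ and $L$ is a strictly increasing function of the delayed variables alone, Pinsky's bound is optimal for generic continuous delays but never for absolutely continuous ones. For constant data and linear $L$, replacing $c$ by $(c+1/c)/2$ gives the exact worst-case growth rate.

For constant data and a homogeneous polynomial majorant of degree at least two in the delayed variables, we determine the worst-case radius of attraction in the limit of weak damping. If $c\ge2$, the coefficient that replaces $c$ is discontinuous exactly at the delays satisfying an integer relation whose coefficients have an odd sum. We evaluate it away from these resonances and for one resonant family, and relate it to Motzkin's density of sets with missing differences.

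**Keywords.** Delay nonlinear systems, Scalar auxiliary equation, Running condition number, Radius of attraction, Kantorovich inequality, Motzkin density.

## 1. Introduction

Estimates of perturbed linear systems usually contain a condition number. It enters when the perturbation is converted to a norm adapted to the linear part and the solution is converted back, as in the classical use of quadratic Lyapunov functions [5, Ch. 9]. It therefore affects both stability margins and radii of attraction. Norm-based estimates of such radii for delay systems are discussed in [11].

Pinsky [6] isolates this factor in a scalar delay equation, extending a construction for ODEs [10]. If $w$ is the fundamental matrix of the linear part and $L$ majorizes the remaining terms, the solution norm is bounded by the solution of

$$\dot y=p(t)y+c(t)L\big(t,y(t),y(t-h_1(t)),\dots,y(t-h_m(t))\big),\tag{1.1}$$

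where $p=d\ln|w|/dt$ and $c=|w||w^{-1}|$. The same equation is used in [8], which lists the conservatism of norm inequalities among its limitations. Other bounds use more information about the system, namely an eigenbasis [7] or successive approximations [9].

Many vector systems share one equation (1.1). This paper asks whether (1.1) is the best bound valid for all of them and, if it is not, what should replace it. The simulations in [6] and [8] cannot decide this, since they have $c\equiv1$. We have not found the question in the literature.

Equation (1.1) allows the state to be, at one instant, both as sensitive to the perturbation as possible and as long as possible in the Euclidean norm. These extremes require different directions. Their exact tradeoff is the Diaz–Metcalf form [3] of the Kantorovich inequality. A delayed term can partly evade the tradeoff, because it needs length at time $t-h_i$ and sensitivity at time $t$. Finding the worst system thus becomes a scheduling problem, and its solution depends on the integer relations among the delays.

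Sensitivity to such relations is familiar for difference and neutral equations [4, Ch. 9]. Here it occurs for a class of retarded equations. The parity of these relations is also known to matter in Motzkin's problem on missing differences [1], [2], which appears below as a limiting case.

Section 2 fixes the setting, and Section 3 derives the exact reduction. Section 4 treats variable delays, and Section 5 treats linear majorants. Section 6 studies the radius of attraction. Section 7 evaluates resonant cases, and Section 8 concludes.

## 2. Notation, Preliminaries, and Problem Statement

**2.1. Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|$ for the supremum norm. The initial time is $0$. The delays are continuous, with $0<\underline h\le h_i(t)\le\bar h$. Put $g_0(t)=t$, $g_i(t)=t-h_i(t)$, and

$$u[t]=\big(u(g_0(t)),\dots,u(g_m(t))\big).$$

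Differential equations and inequalities hold almost everywhere.

**2.2. Preliminaries.** We use the standard comparison principle in the following form, from any initial time.

**Lemma 1.** Let $p$ be bounded and measurable on $[0,T]$. Let $\Phi(t,\zeta)$ be measurable in $t$, nondecreasing in each $\zeta_i\ge0$, and bounded and Lipschitz in $\zeta$ on compact sets. Suppose that $u,v\ge0$ are bounded Borel functions, absolutely continuous on $[0,T]$, with $u\le v$ on $[-\bar h,0]$ and

$$\dot u\le pu+\Phi(t,u[t]),\qquad \dot v\ge pv+\Phi(t,v[t]).$$

Then $u\le v$ on $[0,T]$.

**Proof.** The function $\Delta(t)=\sup_{s\le t}(u-v)_+(s)$ satisfies $\Delta(t)\le C\int_0^t\Delta$. It vanishes by Gronwall's inequality. □

**2.3. Governing Equation and Definitions.** Consider

$$\dot x=A(t)x+f(t,x[t]),\qquad x=\varphi\ \text{ on }[-\bar h,0].\tag{2.1}$$

Here $x\in\mathbb R^n$, $\varphi$ is continuous, and $A$ is measurable and locally bounded. The function $f$ is continuous, is locally Lipschitz in $x(t)$, and includes any forcing. Let $\dot w=Aw$ and $w(0)=I$, and set $p_A=d\ln|w|/dt$ and $c_A=|w||w^{-1}|$.

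The *data* consist of the delays and the following functions:

- a measurable, locally bounded $p$;
- a continuous $c\ge1$;
- a continuous $L(t,\zeta_0,\dots,\zeta_m)\ge0$, nondecreasing in each $\zeta_i\ge0$ and Lipschitz in $\zeta$ on compact sets.

The polynomial majorants constructed in [6] have these properties.

**Definition 1.** A system (2.1), of any dimension, is *admissible* if

$$p_A\le p,\qquad c_A\le c,\qquad |f(t,\chi_0,\dots,\chi_m)|\le L(t,|\chi_0|,\dots,|\chi_m|).$$

For a continuous $\phi>0$ on $[-\bar h,0]$, the *envelope* $Y(T)$ is the supremum of $|x(T)|$ over all admissible systems and all histories with $|\varphi|\le\phi$.

Thus $Y$ is the best bound that the data permit. Every scalar equation below has history $\phi$.

## 3. Exact Scalar Auxiliary Equation

A *control* is an everywhere defined Borel function $r$ with $r=1$ on $[-\bar h,0]$ and $1/c(t)\le r(t)\le1$ for $t>0$. Put

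$$\Omega(t,a)=\sqrt{1+c(t)^2(1-a^2)}.$$

This function decreases from $c(t)$ to $1$ as $a$ increases from $1/c(t)$ to $1$. Let $\eta_r$ solve

$$\dot\eta=p\eta+\Omega(t,r(t))\,L\big(t,(r\eta)[t]\big),\tag{3.1}$$

and let $z$ solve

$$\dot z=pz+\max_{1/c(t)\le a\le1}\Omega(t,a)\,L\big(t,az(t),z(g_1(t)),\dots,z(g_m(t))\big).\tag{3.2}$$

By Lemma 1, $0<\eta_r\le z\le y$ wherever these functions exist. We always take $T>0$ in the interval of existence of $z$, so every $\eta_r$ exists on $[0,T]$.

**Lemma 2.** For every admissible system and every history with $|\varphi|\le\phi$, there is a control $r$ such that $|x|\le r\eta_r$. In particular, $x$ exists as long as $z$ does.

**Proof.** The matrix $P=|w|^2(ww^{\mathsf T})^{-1}$ satisfies $P(0)=I$ and

$$I\le P\le c^2I,\qquad \dot P+A^{\mathsf T}P+PA\le2pP,\tag{3.3}$$

since the left side of the last inequality equals $2p_AP$.

Put $u=(x^{\mathsf T}Px)^{1/2}$ for $t\ge0$ and $u=|\varphi|$ for $t<0$. Put $r=|x|/u$ where $t>0$ and $u>0$, and $r=1$ elsewhere. Then $r$ is a control and $|x|=ru$. The inequality $(P-I)(c^2I-P)\ge0$ gives

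$$|Px|^2\le(1+c^2)u^2-c^2|x|^2=\Omega(t,r)^2u^2.$$

Hence, where $u>0$,

$$\dot u\le pu+\langle Px,f\rangle/u\le pu+\Omega(t,r)L(t,(ru)[t]).$$

Also $\dot u=0$ almost everywhere on $\{u=0\}$. Lemma 1 yields $u\le\eta_r$. □

The same proof applies to any locally Lipschitz symmetric $P$ satisfying (3.3), if $\phi$ is replaced by $c(0)\phi$. It therefore also covers estimates based on quadratic Lyapunov functions.

Next we construct systems that follow a prescribed control. Let $\gamma,\theta\in C^1[0,\infty)$, with $1\le\gamma\le c$ and $\gamma(0)=1$. Set

$$\rho=(\cos^2\theta+\gamma^{-2}\sin^2\theta)^{1/2},\qquad \omega=(\cos^2\theta+\gamma^{2}\sin^2\theta)^{1/2},$$

and $\rho=1$ for $t<0$. Then $\rho$ is a control and $\omega^2=1+\gamma^2(1-\rho^2)$. Consider

$$\dot\eta=p\eta+\omega L\big(t,(\rho\eta)[t]\big).\tag{3.4}$$

**Lemma 3.** Let $\eta$ solve (3.4) on $[0,T]$ or on $[0,\infty)$. Then some admissible planar system with $p_A=p$ and $c_A=\gamma$ has a solution with $|\varphi|=\phi$ and $|x|=\rho\eta$ on that interval. Its matrix $A$ is continuous if $p$ is.

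**Proof.** Let $J$ be the rotation by $\pi/2$, and put

$$e=(\cos\theta,\sin\theta)^{\mathsf T},\qquad D=\operatorname{diag}(1,1/\gamma),\qquad \ell=L(t,(\rho\eta)[t]).$$

Then $|De|=\rho$ and $|D^{-1}e|=\omega$. Moreover,

$$D^{-2}e=\omega^2e+\beta Je,\qquad \beta=(\gamma^2-1)\sin\theta\cos\theta.$$

Define $\psi$ by $\psi(0)=0$ and $\dot\psi=\dot\theta-\beta\ell/(\omega\eta)$. If the interval is finite, keep $\dot\psi$ constant beyond it. Put

$$w=\exp\Big(\int_0^tp\Big)D\exp(\psi J),\qquad A=\dot ww^{-1}=pI+\dot DD^{-1}+\dot\psi DJD^{-1}.$$

Then $w(0)=I$, $p_A=p$ and $c_A=\gamma$. The function $x=\eta De$ satisfies

$$\dot x-Ax=\omega\ell De+\eta(\dot\theta-\dot\psi)DJe=\frac{\ell}{\omega}D(\omega^2e+\beta Je)=\ell\nu,$$

where $\nu=D^{-1}e/\omega$ is a unit vector. Take $f=L(t,|\chi_0|,\dots,|\chi_m|)\nu(t)$ and $\varphi=\phi\,e(0)$. □

These two lemmas identify the envelope.

**Theorem 1.** For the data of Section 2.3 and every $T$ in the interval of existence of $z$,

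$$Y(T)=\sup_r\eta_r(T).$$

Planar systems suffice to approach this supremum. If $c\in C^1$ and $c(0)=1$, they can be chosen with $p_A=p$ and $c_A=c$.

**Proof.** Lemma 2 gives the upper bound. For the converse, fix a control $r$. Choose a Borel function $\theta$ with values in $[0,\pi/2]$ such that $r^2=\cos^2\theta+c^{-2}\sin^2\theta$ on $(0,T]$.

Let $\sigma$ be the sum of the images of Lebesgue measure on $[0,T]$ under $g_0,\dots,g_m$, restricted to $(0,T]$. This finite Borel measure has no atom at $T$. Hence there are $\theta_k\in C^1$ with $\theta_k(T)=0$ that converge to $\theta$ $\sigma$-almost everywhere. Choose $\gamma_k$ as required in (3.4), converging to $c$ pointwise on $(0,T]$. If $c\in C^1$ and $c(0)=1$, take $\gamma_k=c$.

For almost every $t$ and every $i$,

$$\omega_k(t)\to\Omega(t,r(t)),\qquad \rho_k(g_i(t))\to r(g_i(t)).$$

The corresponding solutions $\eta_k$ of (3.4) are bounded by $z$, because $\omega_k\le\Omega(t,\rho_k)$. Dominated convergence and Gronwall's inequality give $\eta_k\to\eta_r$ uniformly on $[0,T]$. Since $\rho_k(T)=1$, Lemma 3 supplies solutions with $|x_k(T)|=\eta_k(T)$. □

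## 4. An Optimality Criterion for Variable Delays

Equation (3.2) ignores the effect of a present choice of $r$ on later values of the delayed terms. The following condition makes this harmless.

**Definition 2.** A delay $h_i$ is *singular* if there is a Borel set $N\subset(0,\infty)$ of measure zero such that, for almost every $t\ge0$, either $g_i(t)\le0$ or $g_i(t)\in N$.

**Theorem 2.**

a) Always $Y\le z$. If there are no delays, or all delays are singular, then $Y=z$.

b) Let $m\ge1$ and $c(t)>1$ for $t>0$. Let $L$ be independent of $\zeta_0$ and strictly increasing in each of $\zeta_1,\dots,\zeta_m$ when these are positive. Then $Y\equiv y$ if and only if all delays are singular.

c) Singular delays form a residual subset of the bounded continuous functions with positive infimum, in the supremum metric. No locally absolutely continuous delay is singular.

**Proof.** a) The inequality follows from Theorem 1. For equality, set $r=1$ on the union of the null sets in Definition 2. At other positive times, let $r(t)$ be the largest maximizer in (3.2), which is an upper semicontinuous function of $t$. Then $z$ solves (3.1).

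b) Here $z=y$, so sufficiency follows from a). Conversely, fix $T$ and suppose that $\eta_{r_k}(T)\to y(T)$. Variation of parameters and $\eta_{r_k}\le y$ give

$$y(T)-\eta_{r_k}(T)\ge\int_0^Te^{\int_t^Tp}\Big\{\big(c-\Omega(t,r_k)\big)L(t,y[t])+\Omega(t,r_k)\big(L(t,y[t])-L(t,(r_ky)[t])\big)\Big\}dt.$$

Both terms in braces are nonnegative, so along a subsequence both tend to zero almost everywhere. Thus, for almost every $t\le T$,

$$r_k(t)\to1/c(t)<1,\qquad r_k(g_i(t))\to1\quad(i\ge1).$$

The set $N_T=\{s\in(0,T]:r_k(s)\to1\}$ is therefore null. It contains $g_i(t)$ for almost every $t\le T$ with $g_i(t)>0$. Take the union of these sets over integer $T$.

c) The first claim is a known property of typical continuous functions, and we recall the argument. Write $g(t)=t-h(t)$. Let $U_k$ be the set of delays for which $g$ maps some compact subset of $[0,k]$ of measure greater than $k-2^{-k}$ into an open set $O_k$ of measure less than $2^{-k}$.

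The set $U_k$ is open. It is dense because, on $[0,k]$, $g$ is a uniform limit of continuous functions taking finitely many values off a set of arbitrarily small measure. For $h\in\bigcap_kU_k$, the Borel–Cantelli lemma shows that $N=(0,\infty)\cap\limsup O_k$ satisfies Definition 2.

If $g$ is locally absolutely continuous and $N$ is null, then $\dot g=0$ almost everywhere on $g^{-1}(N)$ [12]. Singularity would make $g$ constant on $(\bar h,\infty)$, contradicting $g(t)\ge t-\bar h$. □

For example, take an ODE with $L=b(t)\zeta_0^d$ and $d\ge1$. Its optimal scalar counterpart is (1.1) with $c$ replaced by

$$K_0=\max_{1/c\le a\le1}\Omega(t,a)a^d=\begin{cases}1,&c^2\le d,\\[4pt] \dfrac{d^{d/2}}{c^{d}}\Big(\dfrac{1+c^2}{d+1}\Big)^{(d+1)/2},&c^2>d.\end{cases}\tag{4.1}$$

In particular, the condition number costs nothing while $c\le\sqrt d$.

## 5. Linear Auxiliary Equations with Constant Delays

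From now on $p$ and $c$ are constants, as in the autonomous counterparts of [6]. We write $\Omega(a)$ for $\Omega(t,a)$ and put $\kappa=(c+1/c)/2$.

**Theorem 3.** Let the delays be constant, put $h_0=0$, and let $L=\sum_{i=0}^m\mu_i\zeta_i$ with constants $\mu_i\ge0$. Let $\lambda$ be the unique real root of

$$\lambda=p+\kappa\sum_{i=0}^m\mu_ie^{-\lambda h_i}.$$

Then $e^{-\lambda t}Y(t)$ is bounded above and below by positive constants. In particular, $Y(t)\to0$ if and only if $p+\kappa\sum\mu_i<0$.

**Proof.** Fix a control and put $u=e^{-\lambda t}\eta_r$, $v=ru$ and $b_i=\mu_ie^{-\lambda h_i}$. We have $2\Omega uv(t-h_i)\le\Omega^2u^2/c+cv(t-h_i)^2$ and $\Omega^2/c=2\kappa-cr^2$. Therefore

$$\frac{d}{dt}u^2=\sum_ib_i\big(-2\kappa u^2+2\Omega uv(t-h_i)\big)\le c\sum_ib_i\big(v(t-h_i)^2-v(t)^2\big).$$

Thus the Krasovskii functional $u^2+c\sum_ib_i\int_{t-h_i}^tv^2$ is nonincreasing. Its initial value does not depend on $r$, which proves the upper bound.

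For the lower bound, take $r^2=(1+c^{-2})/2$ for $t>0$, so that $r\Omega(r)=\kappa$. For $t>\bar h$, equation (3.1) becomes $\dot\eta=p\eta+\kappa\sum\mu_i\eta(t-h_i)$. By Lemma 1, its positive solution dominates a positive multiple of $e^{\lambda t}$. Apply Theorem 1. □

Equation (1.1) requires $p+c\sum\mu_i<0$. For large $c$, Theorem 3 nearly doubles this margin, and the data allow no further gain.

## 6. Radius of Attraction and Resonant Delays

Throughout Sections 6 and 7 we assume the following.

**(H)** $p=-\varepsilon<0$, and $L=L(\zeta_1,\dots,\zeta_m)$ is a homogeneous polynomial of degree $d\ge2$ with constant nonnegative coefficients. Every delayed variable occurs in $L$, and $L(1,\dots,1)=1$.

The last condition is a normalization obtained by scaling $x$. Under (H), all solutions exist for all $t\ge0$ by the method of steps.

**Definition 3.** The *worst-case radius* $R(\varepsilon,h)$ is the supremum of all $\delta$ such that every solution of every admissible system with $\|\varphi\|\le\delta$ tends to zero. Put

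$$K^\varepsilon(h)=\varepsilon/R(\varepsilon,h)^{d-1}.$$

Equation (1.1) certifies the radius $(\varepsilon/c)^{1/(d-1)}$. Hence $K^\varepsilon$ is the coefficient that must replace $c$ to make this radius exact.

For constant delays $h=(h_1,\dots,h_m)$ and a Borel function $r$ with values in $[1/c,1]$, set

$$G_r(t)=\Omega(r(t))\,L\big(r(t-h_1),\dots,r(t-h_m)\big),\qquad K(h)=\sup_{r\text{ periodic}}\langle G_r\rangle,$$

where $\langle\cdot\rangle$ is the mean over a period. Extending any $r$ periodically from $[t-\bar h,t+T)$ shows that

$$\int_t^{t+T}G_r\le K(h)(T+\bar h).\tag{6.1}$$

**Theorem 4.** Assume (H). For constant delays, $K^\varepsilon(h)\to K(h)$ as $\varepsilon\to0$. If all delays are singular, then $K^\varepsilon(h)=c$ for every $\varepsilon$.

**Proof.** We use an averaging argument. The substitution $\eta=\varepsilon^{1/(d-1)}u$ turns both (3.1) and (3.4) into an equation of the form

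$$\dot u=\varepsilon\big(-u+\omega L((\rho u)[t])\big),\qquad 1\le\omega\le c,\quad 1/c\le\rho\le1.$$

Take the constant history $u=q>0$. Choose $0<q_-<q<q_+$ with

$$c(2q_-)^{d-1}<1<c^{-d}(q_+/2)^{d-1}.$$

Comparison with a slowly decaying exponential, and with a constant, gives two facts.

(i) If $u\le2q_-$ on an interval of length $\bar h$, then $u\to0$.

(ii) If $u\ge q_+/2$ on such an interval, then $u\ge q_+/2$ thereafter.

Let the delays be constant, and let $\tau$ be the first exit time of $u$ from $(q_-,q_+)$. Up to that time $|\dot u|\le C\varepsilon$. For $0\le t<t+T\le\tau$, it follows that

$$\frac{u(t+T)-u(t)}{\varepsilon T}=u(t)\big(\bar G\,u(t)^{d-1}-1\big)+O\big(\varepsilon(T+\bar h)\big).\tag{6.2}$$

Here $\bar G$ is the average of $\omega L(\rho[\cdot])$ over $[t,t+T]$. The constants depend only on $c$, $L$ and $q_+$.

*Upper bound.* Suppose that $q^{d-1}K(h)<1$, and fix $T$ with $q^{d-1}K(h)(1+\bar h/T)<1$. By (6.1) and (6.2), for small $\varepsilon$ and every control, $u(kT)$ decreases by at least a fixed amount at each step before $\tau$. Hence $\tau<\infty$. Also $u\le q+C\varepsilon T<q_+$ up to $\tau$, so $u(\tau)=q_-$. For small $\varepsilon$, (i) applies on $[\tau-\bar h,\tau]$. Lemma 2 gives $K^\varepsilon\le q^{1-d}$.

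*Lower bound.* Suppose that a $T$-periodic $r$ and a number $K'$ satisfy $\langle G_r\rangle>K'>q^{1-d}$. Define its angle $\theta$ as in Theorem 1, and approximate it in $L^1$ by a $T$-periodic $C^1$ function. Take $\gamma=c$ for $t\ge1$. The resulting equation (3.4) has $\bar G\ge K'$ for all $t\ge1+\bar h$.

Now $u(1+\bar h)=q+O(\varepsilon)$. For small $\varepsilon$, (6.2) shows that $u(1+\bar h+kT)$ increases by at least a fixed amount at each step before $\tau$. Thus $\tau<\infty$, $u(\tau)=q_+$, and (ii) applies. Lemma 3 gives an admissible system with a solution that does not tend to zero, so

$$K^\varepsilon(h)\ge q^{1-d}\quad\text{for }\varepsilon\le\varepsilon_0.\tag{6.3}$$

The threshold $\varepsilon_0$ depends only on $c,L,q,K'$ and upper bounds for $T$ and $\bar h$. The two bounds prove the first assertion.

*Singular delays.* Comparison with exponentials shows that $y\to0$ if $cq^{d-1}<1$ and $y\to\infty$ if $cq^{d-1}>1$. In the first case all admissible solutions with $\|\varphi\|\le\varepsilon^{1/(d-1)}q$ tend to zero. In the second, the proofs of Theorems 1 and 2a approximate $y$ uniformly on any finite interval by solutions of (3.4). One of these satisfies the hypothesis of (ii), and Lemma 3 applies. □

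To evaluate $K(h)$, we allow the control to alternate between two values. Put

$$K_1=\max_{a,b\in[1/c,1]}\tfrac12\big(\Omega(a)b^d+\Omega(b)a^d\big).\tag{6.4}$$

The maximum on the diagonal $a=b$ is the constant $K_0$ of (4.1). The Appendix shows that

$$\tfrac12(c+c^{-d})\le K_1\le\kappa,\qquad\text{and}\qquad K_1>K_0\ \text{ if }c\ge2.\tag{6.5}$$

The next lemma applies the classical Hoeffding–Fréchet rearrangement argument.

**Lemma 4.** Let $X,X'$ be identically distributed random variables in $[1/c,1]$. Then $\mathbb E\,\Omega(X)X'^d\le K_1$. If equality holds and $K_1>K_0$, then $(X-a_*)(X'-a_*)<0$ almost surely, for a number $a_*$ determined by the common law.

**Proof.** Up to terms that depend only on the common law, the expectation equals

$$\iint_{[1/c,1]^2}\mathbb P(X<a,\,X'>b)\,|\Omega'(a)|\,(b^d)'\,\mathrm da\,\mathrm db.$$

The probability is at most $\min\{\mathbb P(X<a),\mathbb P(X'>b)\}$. This bound is attained for all $a,b$ by the pair $(Q(U),Q(1-U))$, where $Q$ is the quantile function and $U$ is uniform on $(0,1)$. Hence

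$$\mathbb E\,\Omega(X)X'^d\le\int_0^1\Omega(Q(s))Q(1-s)^d\,\mathrm ds\le K_1.$$

The last step follows by symmetrizing under $s\mapsto1-s$.

Suppose that equality holds. The weights in the double integral are positive, so $(X,X')$ has the law of $(Q(U),Q(1-U))$. Moreover, $(Q(s),Q(1-s))$ maximizes (6.4) for almost every $s$. If $K_1>K_0$, the maximizers stay a positive distance from the diagonal. Thus $Q$ jumps at $1/2$, and we take $a_*$ to be the midpoint of the jump. □

**Definition 4.** Constant delays are *resonant* if $\sum k_ih_i=0$ for some integers $k_i$ with $\sum k_i$ odd.

For instance, $(1,2)$ is resonant, while $(1,3)$, $(1,\sqrt2)$ and every single delay are not.

**Theorem 5.** Assume (H), and let the delays be constant.

a) $K_0\le K(h)\le K_1$.

b) If $h$ is not resonant, then $K(h)=K_1$ and $K$ is continuous at $h$.

c) If $h$ is resonant and $c\ge2$, then $K(h)<K_1$ and $K$ is discontinuous at $h$. Moreover, $R(\varepsilon,\cdot)$ is discontinuous at this $h$ for every sufficiently small $\varepsilon$.

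**Proof.** a) Constant controls give $K\ge K_0$. The arithmetic–geometric mean inequality gives $L(\zeta)\le\sum\alpha_i\zeta_i^d$, where $\alpha_i=\partial_iL(1,\dots,1)/d>0$ and $\sum\alpha_i=1$. Apply Lemma 4 with $t$ uniform on a period to obtain

$$\langle G_r\rangle\le\sum_i\alpha_i\big\langle\Omega(r(t))\,r(t-h_i)^d\big\rangle\le K_1.\tag{6.6}$$

b) Kronecker's theorem states that $\beta\in\mathbb R^m$ lies in the closure of $\mathbb Rh+\mathbb Z^m$ if $k\cdot\beta\in\mathbb Z$ for every $k\in\mathbb Z^m$ with $k\cdot h=0$. For nonresonant $h$, this applies to $\beta=(\frac12,\dots,\frac12)$. Given a small $\delta>0$, choose $\xi>0$ such that every $\xi h_i$ is at distance less than $\delta$ from $\frac12+\mathbb Z$.

Let $(a,b)$ maximize (6.4). Put $r(t)=a$ when the fractional part of $\xi t$ is below $\frac12$, and $r(t)=b$ otherwise. Outside a set of density at most $2m\delta$, all the points $t-h_i$ lie in the half-period opposite to that of $t$. Hence $\langle G_r\rangle\ge K_1-2mc\delta$. The same $r$ gives this bound for all delays near $h$. Together with a), this proves both claims.

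c) Suppose that $\langle G_{r_l}\rangle\to K_1$ for periodic functions $r_l$. Then each mean in the sum (6.6) tends to $K_1$. Resonance provides a closed chain $s_0,s_1,\dots,s_N=s_0$ of odd length $N=\sum|k_i|$, with steps among $\pm h_i$.

Take $t$ uniform on a period of $r_l$. Along a subsequence, $(r_l(t+s_j))_j$ converges in law to a vector $(X_j)_j$. Its entries are identically distributed, and each consecutive pair, in one of its two orders, attains equality in Lemma 4. By (6.5), the signs of $X_j-a_*$ alternate almost surely. This is impossible around an odd cycle, so $K(h)<K_1$.

Now consider vectors $h'=(n_1,\dots,n_m)/j$ with $j\in\mathbb N$ and all $n_i$ odd. They are dense. For each of them, the square wave of period $2/j$ gives $\langle G_r\rangle=K_1$, so $K$ is discontinuous at $h$.

Finally, fix $K''$ with $K(h)<K''<K_1$. For small $\varepsilon$, Theorem 4 gives $K^\varepsilon(h)<K''$. The uniform estimate (6.3) gives $K^\varepsilon(h')\ge K''$ for all such $h'$ within distance one of $h$. Thus $R(\varepsilon,\cdot)$ is discontinuous at $h$. □

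## 7. Evaluation in Resonant Cases

We first show that a resonance can lower the coefficient all the way to its delay-free value.

**Theorem 6.** Let $m\ge2$, $L=\zeta_1\cdots\zeta_m$ and $h_i=ih_1$. Then $K(h)=K_0$ for every $c\ge1$, where $K_0$ is given by (4.1) with $d=m$.

**Proof.** Fix a periodic $r$ and put $s_i(t)=r(t-ih_1)^2$. The mean of a product of $j$ consecutive functions $s_i$ does not depend on the first index. Denote it by $\Pi_j$, with $\Pi_0=1$. Then

$$a_j=(\Pi_{j+1}/\Pi_j)^{1/2}\in[1/c,1].$$

For $0\le j\le m-1$, write

$$G_r^2=\big[(1+c^2-c^2s_0)s_1\cdots s_j\big]\big[s_{j+1}\cdots s_m\big].$$

The two brackets have means $(1+c^2)\Pi_j-c^2\Pi_{j+1}=\Omega(a_j)^2\Pi_j$ and $\Pi_{m-j}$. By the Cauchy–Schwarz inequality,

$$\langle G_r\rangle\le\Omega(a_j)\prod_{0\le i<j}a_i\prod_{0\le i<m-j}a_i.$$

Raise the $j$-th inequality to the power $m-j$ and multiply over $j$. The exponent of $a_i$ is

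$$\sum_{j=i+1}^{m-1}(m-j)+\sum_{j=0}^{m-i-1}(m-j)=m(m-i).$$

Therefore

$$\langle G_r\rangle^{m(m+1)/2}\le\prod_{i=0}^{m-1}\big(\Omega(a_i)a_i^m\big)^{m-i}\le K_0^{m(m+1)/2}.$$

Theorem 5a gives the reverse inequality for $K(h)$. □

As $c\to\infty$, the ratio $K_0/c$ tends to $m^{m/2}(m+1)^{-(m+1)/2}$, which is asymptotic to $(em)^{-1/2}$. Meanwhile $K_1/c\to1/2$. Thus neither the overestimate $c/K$ nor the jump ratio $K_1/K$ has a universal bound.

The table applies Theorems 4–6 to $L=\zeta_1\zeta_2$ and $c=10$. Equation (1.1) certifies the radius $0.1\varepsilon$ in every row.

| Delays | Limiting coefficient | $\lim_{\varepsilon\to0}R/\varepsilon$ |
|---|---|---|
| Singular, including generic continuous | $10$ | $0.1$ |
| Constant, ratio $3$ or irrational | between $5.005$ and $5.05$ | between $0.198$ and $0.2$ |
| Constant, ratio $2$ | $\approx3.907$ | $\approx0.256$ |

General resonances lead to a combinatorial problem. For a finite set $H$ of positive integers, let $M_N$ be the largest size of a subset of $\{1,\dots,N\}$ with no difference in $H$. Motzkin's density is $M(H)=\lim M_N/N$.

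**Theorem 7.** Let the delays be distinct positive integers forming the set $H$. Let $L=\prod\zeta_i^{d_i}$, with $d_*=\min d_i\ge2$. Then

$$M(H)\le\frac{K(h)}{c}\le M(H)+\frac1c+\frac1{d_*}.$$

**Proof.** Repeat an extremal subset of $\{1,\dots,N\}$ with period $N+\max H$. The resulting set $S$ has no difference in $H$. Put $r=1/c$ on $S+[0,1)$ and $r=1$ elsewhere. Then $G_r=c$ on $S+[0,1)$. Letting $N\to\infty$ gives the lower bound.

For the upper bound, fix a periodic $r$ and a time $t$. Mark each integer $j$ independently with probability $r(t+j)^{d_*}$. Consider the unmarked $j\in\{1,\dots,N\}$ for which every $j-h_i$ is marked. This set has no difference in $H$. Taking its expected size gives

$$\sum_{j=1}^N\big(1-r(t+j)^{d_*}\big)\prod_ir(t+j-h_i)^{d_*}\le M_N.$$

Integrate over $t\in[0,1]$, divide by $N$, and let $N\to\infty$. Since $r\le1$,

$$\Big\langle\big(1-r(t)^{d_*}\big)\prod_ir(t-h_i)^{d_i}\Big\rangle\le M(H).$$

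It remains to use

$$\frac{\Omega(r)}c\le\frac1c+\sqrt{1-r^2}\le\frac1c+\frac1{d_*}+1-r^{d_*},\tag{7.1}$$

whose second inequality is proved in the Appendix. □

For two coprime integer delays $a$ and $b$, Cantor and Gordon [2] proved that $M(\{a,b\})=\lfloor(a+b)/2\rfloor/(a+b)$. For large $c$ and $d_*$, the ratio $K/c$ is therefore close to $1/3$, $2/5$ and $1/2$ for the delays $(1,2)$, $(2,3)$ and $(1,3)$, respectively.

## 8. Conclusion

For nondecreasing, locally Lipschitz majorants, equation (3.1) extracts the best norm bound available from the data of Pinsky's scalar counterpart. Under (H), the coefficient $c$ gives the exact worst-case radius for generic continuous delays. For constant delays and weak damping, the correct coefficient is at most $(c+1/c)/2$. When $c\ge2$, it falls below its nonresonant value at every resonance.

These are statements about a whole class of systems. An individual system may behave much better, and the nearly extremal ones may have rapidly oscillating coefficients, since the data place no bound on $|A(t)|$. We have not determined the envelope under such a bound, nor a closed formula for $R(\varepsilon,h)$ with constant delays and fixed damping.

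**Appendix.** *Proof of (6.5).* The pair $(a,b)=(1/c,1)$ gives the lower bound on $K_1$. Since $\Omega(a)^2+c^2a^2=1+c^2$, the Cauchy–Schwarz inequality gives $\Omega(a)b+\Omega(b)a\le2\kappa$. Hence $K_1\le\kappa$.

Let $c\ge2$. If $c^2\le d$, then $K_0=1<(c+c^{-d})/2$. If $c^2>d$, write

$$a=\sqrt{1+c^{-2}}\cos\alpha,\qquad \Omega(a)=\sqrt{1+c^2}\sin\alpha.$$

The maximum $K_0$ occurs at the interior point with $\tan\alpha=d^{-1/2}$. At this point put $E(s)=\sin(\alpha+s)\cos^d(\alpha-s)$. Then $(\ln E)'(0)=2\sqrt d$ and $(\ln E)''(0)=-2(d+1)$, so $E''(0)=2(d-1)E(0)>0$. Thus $E(s)+E(-s)>2E(0)$ for small $s\ne0$, and $K_1>K_0$.

*Proof of (7.1).* Put $x=\sqrt{1-r^2}$ and $k=d_*/2\ge1$. Bernoulli's inequality gives $r^{-2k}\ge1+kx^2/(1-x^2)$, so $1-r^{2k}\ge kx^2/(1+(k-1)x^2)$. Consequently,

$$x-(1-r^{2k})\le\frac{x(1-x)(1-(k-1)x)}{1+(k-1)x^2}\le xe^{-kx}\le\frac1{ek}<\frac1{d_*}.$$
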